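\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}_{d,n}}
\newcommand{\nK}[1]{\|#1\|_{\infty,K}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}

\title{A short proof of the error bounds for Arnoldi-enhanced\\
Hermite least squares on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $C^0$ and $C^1$ error
bounds of Li, Niu and Zhou for the polynomial least-squares step of tangent
space Hermite interpolation. Suppose that the target has a $C^m$ extension,
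$m\ge1$, to a neighborhood of a convex body $K\subset\R^d$, and that $M$ nodes
in $K$ have fill distance at most $(2B_Kn^2)^{-1}$, where $n$ is the polynomial
degree and $B_K$ is any Markov constant of $K$. Then the fit to function values
has uniform error $\mathcal O(\sqrt M\,n^{-m})$ and gradient error
$\mathcal O(\sqrt M\,n^{2-m})$, and the fit to values and gradients has gradient
error $\mathcal O(\sqrt{M(d+1)}\,n^{1-m})$. The proof quotes no approximation
theorem. One convolution, taken in the angular variables of an enlarged cube,
produces a polynomial that approximates the target together with its gradient.
One projection inequality then gives all three bounds.
\end{abstract}

\section{Introduction}\label{sec1}

In this paper, we study the accuracy of polynomial fits to Hermite data on a
Riemannian manifold $\mathcal M$. Let $K\subset\R^d$ be a parameter domain, and
suppose that a map $f:K\to\mathcal M$ is known through
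\[
f(a_j)\in\mathcal M,\qquad
\partial_l f(a_j)\in T_{f(a_j)}\mathcal M,\qquad
j=1,\dots,M,\quad l=1,\dots,d,
\]
or through the values $f(a_j)$ alone. The task is to recover $f$ and its first
derivatives on all of $K$. The tangent space Hermite interpolation (THI) method
\cite{ZB} moves the data to one tangent space, where the task splits into scalar
approximation problems.

Polynomial least squares for such problems can be carried out by the
Vandermonde with Arnoldi method \cite{BNT}. Its multivariate version was
analyzed by Zhu and Nakatsukasa \cite{ZN}, and derivative data were included
in \cite{GA}. Li, Niu and Zhou \cite{LNZ} combined this method with THI. Their
main theoretical result consists of three error bounds
\cite[Theorems~3--5]{LNZ}, valid for a convex domain, a target with a $C^m$
extension, and nodes whose fill distance is at most a specified multiple of
$n^{-2}$. They start from the Markov inequality for convex bodies and the
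simultaneous approximation theorem of Bagby, Bos and Levenberg \cite{BBL}, and
in each of the three cases they estimate the row sums of a projector built from
the Arnoldi basis.

The shortest earlier route that we know replaces these matrix estimates by the
argument of Calvi and Levenberg \cite{CL}, which bounds the least-squares error
on a norming set by $\mathcal O(\sqrt M)$ times the best uniform error; see
\cite{PPM} for data given by more general functionals. That argument is brief,
but it supplies no rate. The rate, and the control of derivatives, still come
from \cite{BBL}. The proof there has two approximation stages. It first smooths
the target with a band-limited kernel, which gives an entire function. It then
replaces this function by a Taylor polynomial, using growth estimates in the
complex domain and a bandwidth tuned to the degree.

Our proof has no second stage. We place $K$ well inside a cube $[-R,R]^d$ and
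substitute $x_l=R\cos\theta_l$ \emph{before} smoothing. The smoothed function
is then already a polynomial of total degree at most $n$ in $x$. The gradient
estimate needs no separate construction, because convolution commutes with
differentiation and the substitution is singular only on the boundary of the
cube, away from $K$. We also treat both kinds of data in one calculation, with
no orthogonal basis or matrix norm. Apart from calculus, the proof uses only
Fourier inversion for a bump function, the uniqueness of Fourier coefficients,
and the Chebyshev polynomials $T_k(\cos\theta)=\cos k\theta$.

The three bounds are not new, and the individual devices have precedents. The
cosine substitution and the tapering of Fourier series are classical \cite{DL}.
Mhaskar \cite{Mh} used them on an enlarged cube to approximate functions, and
kernels with vanishing moments are used in \cite{BBL}.\footnote{Our descriptions
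of the proofs in \cite{BBL} and \cite{Mh} are from memory. No argument below
depends on them.} The norming and projection steps are those of \cite{CL}. The
Markov inequality for convex bodies is due to Wilhelmsen \cite{Wi}; we include
a proof from the classical endpoint estimate \cite{Ri}. Our contribution is to
combine these devices into a complete proof that bypasses the theorem of
\cite{BBL}.

Section~\ref{sec2} sets up the least-squares problems. Section~\ref{sec3}
contains the whole proof of the three bounds, and Section~\ref{sec4} transfers
them to the manifold.

\section{Least-squares fitting in the tangent space}\label{sec2}

The THI method chooses a point $q_0\in\mathcal M$ whose normal coordinates
cover $f(K)$, approximates $w=\Log_{q_0}\circ f$ by a map
$\widehat w:K\to T_{q_0}\mathcal M$, and returns
$\widehat f=\Exp_{q_0}\circ\,\widehat w$. The coordinates of $w$ are fitted
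separately. Until Section~\ref{sec4} we therefore let $f$ denote a real-valued
function.

Throughout, $K$ is a convex body, that is, the closure of a nonempty bounded
convex domain in $\R^d$. We write $\Pn$ for the real polynomials of total degree
at most $n$, and
\[
\nK{u}=\max_{x\in K}|u(x)|,\qquad
\nK{\nabla u}=\max_{x\in K}\|\nabla u(x)\|_2 .
\]
A set $A=\{a_1,\dots,a_M\}\subset K$ has fill distance
$h_{A,K}=\max_{x\in K}\min_{a\in A}\|x-a\|_2$. For $\tau\ge0$, define the
sampling map
\[
\mathcal S_\tau u=\bigl(u(a_j),\,\tau\nabla u(a_j)\bigr)_{j=1}^M\in\R^{M(d+1)} .
\]
The two approximations of \cite{LNZ} are
\[
\mathcal L_nf=\operatorname*{arg\,min}_{v\in\Pn}\|\mathcal S_0(f-v)\|_2,
\qquad
\mathcal H_nf=\operatorname*{arg\,min}_{v\in\Pn}\|\mathcal S_1(f-v)\|_2 .
\]
The first uses function values, and the second uses gradients as well. The
Arnoldi process provides a basis of $\Pn$ in which to compute them. As in
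\cite{LNZ}, the analysis is in exact arithmetic, so the choice of basis does not
affect either polynomial.

\section{The error analysis of the least-squares fit}\label{sec3}

In this section, we first show that a polynomial is controlled by its values at
the nodes. We then construct a polynomial close to $f$ and compare the
least-squares fits with it.

\subsection{Markov inequality and norming sets}

\begin{definition}[Markov constant]
A number $B_K>0$ is a \emph{Markov constant} of $K$ if
\[
\nK{\nabla v}\le B_Kn^2\nK{v}\qquad\text{for all } n\ge1,\ v\in\Pn .
\]
\end{definition}

Let $W_K>0$ be the minimal width of $K$, the least distance between two
parallel hyperplanes that enclose $K$.

\begin{lemma}\label{lem:norming}
\textup{(i)} The number $4/W_K$ is a Markov constant of $K$.

\textup{(ii)} If $B_K$ is any Markov constant of $K$, $n\ge1$, and
$h_{A,K}\le(2B_Kn^2)^{-1}$, then
$\nK{v}\le2\max_{a\in A}|v(a)|$ for every $v\in\Pn$.
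\end{lemma}

\begin{proof}
(i) Let $\ell_j(t)=\prod_{k\ne j}(t-t_k)/\prod_{k\ne j}(t_j-t_k)$ be the
Lagrange basis for the points $t_j=\cos(j\pi/n)$, $0\le j\le n$. The numerator
has a nonnegative derivative at $t=1$, and the denominator has the sign of
$(-1)^j=T_n(t_j)$. Hence $\sum_j|\ell_j'(1)|=T_n'(1)=n^2$, and
$|u'(1)|\le n^2\max_{[-1,1]}|u|$ for every polynomial $u$ of degree at most $n$.
For $x,y\in K$, take $u(t)=v\bigl(x+\frac{1-t}{2}(y-x)\bigr)$ to get
\[
|\nabla v(x)\cdot(y-x)|\le2n^2\nK{v}.
\]
As $y$ ranges over $K$, the number $\nabla v(x)\cdot(y-x)$ fills an interval of
length at least $W_K\|\nabla v(x)\|_2$. So
$W_K\|\nabla v(x)\|_2\le4n^2\nK{v}$.

(ii) Let $|v|$ attain its maximum on $K$ at $x$, and let $a$ be a node nearest
to $x$. The segment from $x$ to $a$ lies in $K$, so
$|v(a)|\ge\nK{v}-h_{A,K}\nK{\nabla v}\ge\frac12\nK{v}$.
\end{proof}

\subsection{Simultaneous approximation by one convolution}

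As in \cite{LNZ}, we say that $f$ satisfies the \textbf{extension assumption}
of order $m$ if it is the restriction to $K$ of a $C^m$ function on an open
neighborhood of $K$.

\begin{lemma}\label{lem:approx}
Let $f$ satisfy the extension assumption of order $m\ge1$. There is a constant
$C_f$, depending only on $f,m,d,K$, such that for every $n\ge1$ some $p\in\Pn$
satisfies
\begin{equation}\label{eq:approx}
\nK{f-p}\le C_fn^{-m},\qquad \nK{\nabla(f-p)}\le C_fn^{1-m}.
\end{equation}
\end{lemma}

\begin{proof}
After multiplying the extension by a smooth cutoff equal to $1$ near $K$, we
may assume that $f\in C^m(\R^d)$. Choose $R>0$ with $K\subset[-R/2,R/2]^d$, and
put
\[
x(\theta)=(R\cos\theta_1,\dots,R\cos\theta_d),\qquad g(\theta)=f(x(\theta)).
\]
Fix a real radial function $\chi\in C_c^\infty(\R^d)$ that equals $1$ near the
origin and vanishes where $\|\xi\|_1>1$. Let $\phi$ be the real radial Schwartz
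function with $\int\phi(t)e^{\mathrm i\xi\cdot t}\,dt=\chi(\xi)$. For a
continuous function $u$ that is $2\pi$-periodic in each variable, set
\[
Vu(\theta)=\int_{\R^d}u(\theta+t/n)\,\phi(t)\,dt .
\]

\emph{The polynomial.} The Fourier coefficient of $Vg$ at $k\in\mathbb Z^d$ is
$\chi(k/n)\widehat g(k)$, which is zero for $\|k\|_1>n$. Like $g$ and $\phi$,
the function $Vg$ is real and even in each variable. It is therefore a real
linear combination of the products
$\prod_l\cos k_l\theta_l=\prod_lT_{k_l}(\cos\theta_l)$ with $k_l\ge0$ and
$\sum_lk_l\le n$. Thus $Vg(\theta)=p(x(\theta))$ for some $p\in\Pn$.

\emph{The error.} Differentiating $\chi$ at the origin shows that
$\int P(t)\phi(t)\,dt=P(0)$ for every polynomial $P$. Let $u$ be periodic and of
class $C^s$, $s\ge0$, and let $P_\theta$ be the Taylor polynomial of degree $s$
of $y\mapsto u(\theta+y)$ at $y=0$. The derivatives of $u$ of order $s$ are
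bounded, so $|u(\theta+y)-P_\theta(y)|\le C_u\|y\|_2^s$ for all $\theta$ and
$y$. Hence
\begin{equation}\label{eq:smooth}
|Vu(\theta)-u(\theta)|
=\Bigl|\int\bigl(u(\theta+t/n)-P_\theta(t/n)\bigr)\phi(t)\,dt\Bigr|
\le C_un^{-s}\int\|t\|_2^s\,|\phi(t)|\,dt ,
\end{equation}
and the last integral is a finite constant independent of $n$.

Each $x\in K$ equals $x(\theta)$ for some $\theta\in[\pi/3,2\pi/3]^d$, where
$\sin\theta_l\ge\sqrt3/2$. Since $V$ commutes with differentiation, the chain
rule gives
\[
(f-p)(x)=(g-Vg)(\theta),\qquad
\partial_l(f-p)(x)=-\frac{(\partial_lg-V\partial_lg)(\theta)}{R\sin\theta_l}.
\]
Now apply \eqref{eq:smooth} to $u=g$ with $s=m$, and to $u=\partial_lg$ with
$s=m-1$.
\end{proof}

\subsection{\texorpdfstring{$C^0$ and $C^1$}{C0 and C1} error analysis}

The following statement contains Theorems~3, 4 and~5 of \cite{LNZ}.

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$ be a convex body, let $B_K$ be any Markov constant of $K$,
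and put $c_K=(2B_K)^{-1}$. Let $f$ satisfy the extension assumption of order
$m\ge1$. Suppose that $n\ge1$ and that $A=\{a_1,\dots,a_M\}\subset K$ satisfies
$h_{A,K}\le c_Kn^{-2}$. Then $\mathcal L_nf$ and $\mathcal H_nf$ exist and are
unique, and
\begin{align}
\nK{f-\mathcal L_nf}&\le C\sqrt M\,n^{-m},\label{eq:C0}\\
\nK{f-\mathcal H_nf}+\nK{\nabla(f-\mathcal H_nf)}
 &\le C\sqrt{M(d+1)}\,n^{1-m},\label{eq:C1H}\\
\nK{\nabla(f-\mathcal L_nf)}&\le C\sqrt M\,n^{2-m}.\label{eq:C1L}
\end{align}
The constant $C$ depends only on $f,m,d,K$.
\end{theorem}

\begin{proof}
Fix $\tau\ge0$. Since $K$ has interior points, Lemma~\ref{lem:norming}(ii)
shows that $\mathcal S_\tau$ is injective on $\Pn$. So
$\|\mathcal S_\tau(f-v)\|_2$ has a unique minimizer $\widehat p\in\Pn$, and
$\mathcal S_\tau\widehat p$ is the orthogonal projection of $\mathcal S_\tau f$
onto $\mathcal S_\tau\Pn$. Take $p$ from Lemma~\ref{lem:approx} and put
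$r=\widehat p-p$. Then $\mathcal S_\tau r$ is the projection of
$\mathcal S_\tau(f-p)$, so
\begin{equation}\label{eq:proj}
\|\mathcal S_\tau r\|_2\le\|\mathcal S_\tau(f-p)\|_2
\le C_f\sqrt M\,(1+\tau n)\,n^{-m}=:\varepsilon .
\end{equation}
In particular, for each unit vector $e$, the polynomials $r$ and
$\tau\,e\cdot\nabla r$ are at most $\varepsilon$ in absolute value at every
node. Part (ii) of Lemma~\ref{lem:norming}, followed by part (i), gives
\begin{equation}\label{eq:three}
\nK{r}\le2\varepsilon,\qquad
\tau\nK{\nabla r}\le2\varepsilon,\qquad
\nK{\nabla r}\le8n^2\varepsilon/W_K .
\end{equation}
Finally, $f-\widehat p=(f-p)-r$, and $f-p$ is bounded by \eqref{eq:approx}.
For $\tau=0$ we have $\widehat p=\mathcal L_nf$ and
$\varepsilon=C_f\sqrt M\,n^{-m}$, so the first and third inequalities in
\eqref{eq:three} give \eqref{eq:C0} and \eqref{eq:C1L}. For $\tau=1$ we have
$\widehat p=\mathcal H_nf$ and $\varepsilon\le2C_f\sqrt M\,n^{1-m}$, so the
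first and second give \eqref{eq:C1H}.
\end{proof}

\begin{remark}
If the node sets also satisfy $M\asymp n^{2d}$, the right-hand sides of
\eqref{eq:C0}, \eqref{eq:C1H} and \eqref{eq:C1L} are of order $n^{d-m}$,
$n^{d+1-m}$ and $n^{d+2-m}$. For a target with a $C^\infty$ extension we may
take any $m$, so the errors then decay faster than every power of $n$. This
recovers the rates in \cite[Remark~1]{LNZ}.
\end{remark}

\begin{remark}
The weight $\tau=1/n$ is also allowed in the proof, and gives
$\varepsilon=2C_f\sqrt M\,n^{-m}$. Under the hypotheses of
Theorem~\ref{thm:main}, the resulting weighted Hermite fit satisfies
\[
\nK{f-\widehat p}\le5C_f\sqrt M\,n^{-m},\qquad
\nK{\nabla(f-\widehat p)}\le5C_f\sqrt M\,n^{1-m}.
\]
It thus has both the value bound of $\mathcal L_nf$ and the gradient bound of
$\mathcal H_nf$.
\end{remark}

\section{The error propagation to the manifold}\label{sec4}

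We return to $f=\Exp_{q_0}\circ\,w$ and
$\widehat f=\Exp_{q_0}\circ\,\widehat w$, where $\widehat w$ is obtained by
applying $\mathcal L_n$ or $\mathcal H_n$ to each coordinate of $w$. The
hypotheses and the argument in this section are those of
\cite[Section~5]{LNZ}.

\begin{corollary}
Let $K$, $n$ and $A$ be as in Theorem~\ref{thm:main}, and let the coordinates
of $w$ satisfy the extension assumption of order $m\ge1$. Suppose that $w(K)$
and $\widehat w(K)$ lie in a fixed compact convex subset $D$ of the domain of
the normal coordinates at $q_0$. Then, with $C$ independent of $n$ and $A$,
\[
\max_{x\in K}\operatorname{dist}_{\mathcal M}\bigl(f(x),\widehat f(x)\bigr)\le
\begin{cases}
C\sqrt M\,n^{-m}&\text{for }\mathcal L_n,\\
C\sqrt{M(d+1)}\,n^{1-m}&\text{for }\mathcal H_n.
\end{cases}
\]
If $\mathcal M$ is also smoothly embedded in a Euclidean space, then in the
ambient norm
\[
\max_{1\le l\le d}\,\max_{x\in K}\|\partial_lf(x)-\partial_l\widehat f(x)\|_2\le
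\begin{cases}
C\sqrt M\,n^{2-m}&\text{for }\mathcal L_n,\\
C\sqrt{M(d+1)}\,n^{1-m}&\text{for }\mathcal H_n.
\end{cases}
\]
\end{corollary}

\begin{proof}
Write $E=\Exp_{q_0}$. Its differential is bounded on $D$, so $E$ maps the
segment from $w(x)$ to $\widehat w(x)$ to a curve of length at most
$C\|w(x)-\widehat w(x)\|$. In the embedded case, $dE$ is bounded and Lipschitz
on $D$, and
\[
\partial_lf-\partial_l\widehat f
=dE_{\widehat w}[\partial_lw-\partial_l\widehat w]
+(dE_w-dE_{\widehat w})[\partial_lw].
\]
Since $\partial_lw$ is bounded on $K$, the norm of this vector is at most
$C(\|\partial_lw-\partial_l\widehat w\|+\|w-\widehat w\|)$. Both claims follow
by applying Theorem~\ref{thm:main} to the coordinates of $w$.
\end{proof}

\section{Conclusion}

We have proved the three error bounds of \cite{LNZ} under their original
convexity, extension and fill-distance hypotheses, for all $m,n\ge1$ and every
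choice of Markov constant. The rates come from the Taylor estimate
\eqref{eq:smooth}, and the factor $\sqrt M$ comes from the projection inequality
\eqref{eq:proj}. The theorem of \cite{BBL} gives more than
Lemma~\ref{lem:approx}, since it covers higher derivatives and includes a
modulus of continuity, but these bounds need neither. We make no claim that the
factor $\sqrt M$ is sharp.

\end{document}
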